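# Polylogarithmic relaxation complexity for nonconvex quadratic optimization with few convex quadratic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing a quadratic function with $q$ negative eigenvalues over a bounded, strictly feasible set defined by $m$ convex quadratic constraints. Zhang and Xia showed that $\lceil\sqrt{(m^2+m)q/\varepsilon}\,\rceil^q$ convex subproblems yield an $\varepsilon$-approximate solution in any dimension. For fixed $m$, we reduce this number to $O(q\log^{2m}(2/\varepsilon))$, and all but one of the subproblems are unconstrained. The algorithm also has an algebraic step, which costs $(q+m+\log(1/\varepsilon))^{O(m)}$ arithmetic operations independently of the dimension. Under the exponential time hypothesis, the exponent in the total running time must grow linearly with $m$, even for $q=1$.

**Keywords.** Dimension reduction; Global optimization; Quadratically constrained quadratic optimization; Relaxation complexity.

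**2020 Mathematics Subject Classification.** 90C20, 90C26, 90C60.

## 1. Introduction

This paper concerns the global solution of

$$
\begin{aligned}\text{(QCQP)}\quad \min\quad & f(x)=x^TGx+2g^Tx\\ \text{s.t.}\quad & x\in\Omega:=\{x\in\mathbb R^n:\ h_i(x):=x^TA_ix+2a_i^Tx+\varsigma_i\le0,\ i=1,\dots,m\}.\end{aligned}
$$

The symmetric matrix $G$ has exactly $q\ge1$ negative eigenvalues, and $q$ is called the nonconvex rank. Every $A_i$ is positive semidefinite. Throughout, $\Omega$ is bounded and some point satisfies all constraints strictly.

The trust-region subproblem ($m=1$) and the Celis-Dennis-Tapia subproblem ($m=2$) are of this form. When $m$ is part of the input, (QCQP) is NP-hard already for $q=1$ [12].

Let $f_{\min}$ and $f_{\max}$ be the extreme values of $f$ on $\Omega$, and let $\varepsilon\in(0,1)$. A point $\hat x\in\Omega$ is an $\varepsilon$-approximate solution if

$$f(\hat x)-f_{\min}\le\varepsilon(f_{\max}-f_{\min}).$$

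The relaxation complexity of a method is the number of convex subproblems it solves to find such a point.

For linear constraints, Vavasis [15] divided the $q$ concave directions into boxes and solved one convex relaxation per box. Zhang and Xia [17] carried this method over to (QCQP). Using Dikin ellipsoids, they obtained the dimension-free bound

$$\Big\lceil\sqrt{(m^2+m)q/\varepsilon}\,\Big\rceil^q. \tag{1.1}$$

The branch-and-bound method of Cen and Xia [4] and the recent Turing-model algorithm of Del Pia [6] for linear constraints also have bounds that are powers of $1/\varepsilon$.

Algebraic methods behave differently. Building on Barvinok [2] and on Grigoriev and Pasechnik [8], Bienstock [3] obtained a running time polynomial in the input length and $\log(1/\varepsilon)$ for each fixed $m$. His result allows nonconvex constraints if one constraint is strictly convex, and it returns a nearly feasible point. The underlying routine of [8], however, costs $n^{O(m)}$ operations.

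We combine the advantages of the two approaches. With $L=\lceil\log_2(50(m+1)^5/\varepsilon)\rceil$, Theorem 3.4 replaces (1.1) by

$$(q+m+1)L^{2m}+1. \tag{1.2}$$

For fixed $m$, this bound is dimension-free, linear in $q$, and polylogarithmic in $1/\varepsilon$. It thus addresses, for few constraints, the case of high nonconvex rank left open in [17]. The algorithm also has one algebraic step, whose cost $(q+m+\log(1/\varepsilon))^{O(m)}$ does not involve $n$. In the total arithmetic cost, $n$ therefore appears with an exponent independent of $m$. For large $m$ and small $q$, (1.1) can be smaller than (1.2). Theorem 4.1 shows that, under the exponential time hypothesis (ETH), an exponent linear in $m$ cannot be avoided in the total time, even for $q=1$.

Two ingredients are borrowed. Polynomial approximation on dyadic parameter cells comes from reduced order modeling of elliptic equations; see Cohen, Dahmen, Dolbeault and Somacal [5]. For trust-region subproblems, a related low-dimensionality of the solution path is used by Al Daas and Gould [1]. The diagonal deformation in Lemma 3.1 is due to Grigoriev and Pasechnik [8].

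Section 2 builds the reduced models, Section 3 gives the algorithm, Section 4 proves the lower bound, and Section 5 concludes.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $A\preceq B$ when $B-A$ is positive semidefinite. The $i$-th unit vector is $e_i$. For $\alpha\in\mathbb Z_+^m$, put $|\alpha|=\sum_i\alpha_i$ and $\theta^\alpha=\prod_i\theta_i^{\alpha_i}$. As in [15, 17], arithmetic is exact and eigenvalue decompositions are available; as in [17], so is the analytic center. Corollary 3.7 and Section 4 use the Turing model instead.

## 2. A multiplier based dimension reduction

We first normalize the problem. The Dikin ellipsoid of radius $1$ at the analytic center is contained in $\Omega$, and the one of radius $\sqrt{m^2+m}$ contains $\Omega$ [7, 16]. After an affine change of variables and a positive scaling of each constraint,

$$\{x:\|x\|\le r\}\subseteq\Omega\subseteq\{x:\|x\|\le1\},\qquad h_i(0)=-1\quad(i=1,\dots,m), \tag{2.1}$$

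where $r^2=1/(m^2+m)$. We drop the constant term of $f$. Since $f(0)=0$ and $\max\{|f(x)|,|f(-x)|\}=|x^TGx|+2|g^Tx|$, we have

$$f_{\max}-f_{\min}\ge r^2\max\{\|G\|,2\|g\|\}. \tag{2.2}$$

Scale $f$ so that this maximum equals $1$. The negative eigenpairs of $G$ then give $R\in\mathbb R^{n\times q}$ with

$$\|G\|\le1,\qquad \|g\|\le\tfrac12,\qquad \|R\|\le1,\qquad 0\preceq B:=G+RR^T\preceq I. \tag{2.3}$$

Up to Proposition 3.3, we use only (2.1), (2.3) and $0<r^2\le1/2$. On the unit ball, $|f|\le2$ and $f$ is $3$-Lipschitz. Also $\|A_i\|\le r^{-2}$, because $h_i(x)+h_i(-x)\le0$ for $\|x\|=r$.

Fix $\delta\in(0,1/10]$, put $\delta_0=\delta r^2/m$, and let $L$ be an integer with $2^L\ge5/\delta_0$. With $p=q+m+1$, define

$$M(\mu)=B+\delta I+\sum_{i=1}^m\mu_iA_i,\qquad C=[R,\ g,\ a_1,\dots,a_m]\in\mathbb R^{n\times p}.$$

We sample the multipliers on the geometric grid

$$\Gamma=\{(2^j-1)\delta_0:\ j=0,\dots,L-1\}^m.$$

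For $\bar\mu\in\Gamma$, let $\bar M=M(\bar\mu)\succeq\delta I$. Define $n\times p$ matrices $X_\alpha$ by

$$\bar MX_0=C,\qquad \bar MX_\alpha=-\sum_{i:\,\alpha_i>0}A_iX_{\alpha-e_i}\quad(0<|\alpha|<L). \tag{2.4}$$

Each column of $X_\alpha$ solves an unconstrained, strongly convex subproblem

$$\text{(LR)}\quad\min_{x\in\mathbb R^n}\ x^T\bar Mx-2c^Tx,$$

where $c$ is the corresponding right-hand side in (2.4). The *reduced model* at $\bar\mu$ is the matrix polynomial

$$X(\theta)=\sum_{|\alpha|<L}\theta^\alpha X_\alpha=\sum_{j=0}^{L-1}\big(-\bar M^{-1}E(\theta)\big)^j\bar M^{-1}C,\qquad E(\theta)=\sum_{i=1}^m\theta_iA_i. \tag{2.5}$$

One of these models represents a nearly optimal point.

**Lemma 2.1.** *There are $\bar\mu\in\Gamma$, $\theta\in\mathbb R^m$ and $u\in\mathbb R^p$ such that $\tilde x=X(\theta)u$ satisfies $h_i(\tilde x)<0$ for all $i$ and $f(\tilde x)\le f_{\min}+7\delta$.*

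*Proof.* Let $x^*$ minimize $f(x)+\delta\|x\|^2$ over $\Omega$, so that $f(x^*)\le f_{\min}+\delta$. The constraints are convex and strictly feasible. Hence there is $\mu\ge0$ with $\mu_ih_i(x^*)=0$ and

$$(G+\delta I)x^*+g+\sum_i\mu_i(A_ix^*+a_i)=0. \tag{2.6}$$

For an active constraint, $x^{*T}(A_ix^*+a_i)=(1+x^{*T}A_ix^*)/2\ge1/2$. Taking the inner product of (2.6) with $x^*$ gives $\sum_i\mu_i\le3$. Equation (2.6) can also be written as

$$M(\mu)x^*=Cu^*,\qquad u^*=(R^Tx^*,\,-1,\,-\mu).$$

The intervals $[\frac23 2^j\delta_0,\frac43 2^j\delta_0]$, $0\le j<L$, cover $[\delta_0,3+\delta_0]$. So for some $\bar\mu\in\Gamma$, the vector $\theta=\mu-\bar\mu$ satisfies $|\theta_i|\le(\bar\mu_i+\delta_0)/3$ for all $i$. Write $E=E(\theta)$. Since $A_i\succeq0$ and $\delta_0\sum_iA_i\preceq\delta I$,

$$-\tfrac13\bar M\preceq E\preceq\tfrac13\bar M.$$

As $M(\mu)=\bar M+E$, it follows that

$$\|\bar M\|\le\tfrac32\|M(\mu)\|\le\tfrac32(1+\delta+3r^{-2})\le6r^{-2}.$$

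Substituting $Cu^*=(\bar M+E)x^*$ in (2.5), the sum telescopes to

$$X(\theta)u^*=x^*-e,\qquad e=(-\bar M^{-1}E)^Lx^*.$$

We have $\|\bar M^{-1/2}E\bar M^{-1/2}\|\le1/3$ and $3^L\ge(2^L)^{3/2}\ge(5/(\delta r^2))^{3/2}$. Therefore

$$\|e\|\le3^{-L}\|\bar M^{-1/2}\|\,\|\bar M^{1/2}\|\le3^{-L}\sqrt{6/(\delta r^2)}\le\delta r.$$

Take $u=(1-\delta)u^*$. Then $\tilde x=(1-\delta)x^*+\delta v$, where $v=-(1-\delta)e/\delta$ has norm at most $(1-\delta)r$. By (2.1) and convexity, $h_i(v)<0$, and hence $h_i(\tilde x)<0$. Finally, $\|\tilde x-x^*\|\le2\delta$ gives $f(\tilde x)\le f(x^*)+6\delta$. ∎

## 3. A reduced model based approximation algorithm

Searching directly over $(\theta,u)$ would cost time exponential in $q$. We avoid this by describing $u$ with $O(m)$ parameters. The next lemma adapts the deformation of [8] to strict inequalities. Let $\Delta$ be the diagonal matrix with entries $1,2,\dots,p$.

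**Lemma 3.1.** *Let $F_i(u)=u^TQ_iu+2b_i^Tu+c_i$, $i=0,\dots,m$, be quadratic functions on $\mathbb R^p$ with symmetric $Q_i$ and $Q_1\succeq0$. Suppose they are all negative at some point. Then there are $\nu\in\mathbb R^{m+1}$, $t>0$ and $u\in\mathbb R^p$ such that $F_i(u)<0$ for all $i$, and*

$$H:=\sum_{i=0}^m\nu_i(Q_i+t\Delta^i)\quad\text{satisfies}\quad \operatorname{rank}H\ge p-m,\qquad Hu=-\sum_{i=0}^m\nu_ib_i. \tag{3.1}$$

*Proof.* Consider the pairs $(s,\nu)\in\mathbb C\times\mathbb P^m(\mathbb C)$ for which $\sum_i\nu_i(sQ_i+\Delta^i)$ has rank less than $p-m$. They form an algebraic set. By the main theorem of elimination theory, its projection to $\mathbb C$ is algebraic. This projection omits $s=0$, since a nonzero polynomial of degree at most $m$ vanishes at no more than $m$ of the points $1,\dots,p$. The projection is therefore finite.

Choose $t>0$ with $1/t$ outside the projection, and so small that the functions $F_i^t(u)=F_i(u)+tu^T\Delta^iu$ are all negative at some point. The open set where they are all negative is bounded, because $F_1^t$ is strongly convex. So $\sum_i\log(-F_i^t)$ attains its maximum on this set at some $u$. There $F_i(u)\le F_i^t(u)<0$. Stationarity gives the equation in (3.1) with $\nu_i=-1/F_i^t(u)>0$. The rank bound holds by the choice of $t$. ∎

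Put $A_0=G$ and $a_0=g$. For each reduced model, we use

$$Q_i(\theta)=X(\theta)^TA_iX(\theta),\qquad b_i(\theta)=X(\theta)^Ta_i,\qquad i=0,\dots,m, \tag{3.2}$$

and define $H=H(\theta,\nu,t)$ as in (3.1). Let $J\subset\{1,\dots,p\}$ have at most $m$ elements, and let $\bar J$ be its complement. If $\det H_{\bar J\bar J}\ne0$, then $(\theta,\nu,t,u_J)$ determines a vector $u$ through

$$u_{\bar J}=-H_{\bar J\bar J}^{-1}\Big(H_{\bar JJ}u_J+\sum_{i=0}^m\nu_ib_i(\theta)_{\bar J}\Big). \tag{3.3}$$

Call $x=X(\theta)u$ a *candidate* if it arises in this way from some $\bar\mu$, $J$ and real $(\theta,\nu,t,u_J)$, and if $h_i(x)<0$ for all $i$. Then

$$\text{for every }\beta>f_{\min}+7\delta,\ \text{some candidate has }f(x)<\beta. \tag{3.4}$$

To see this, take $\bar\mu$ and $\theta$ from Lemma 2.1. Apply Lemma 3.1 to $F_0(u)=f(X(\theta)u)-\beta$ and $F_i(u)=h_i(X(\theta)u)$. A symmetric matrix has a nonsingular principal submatrix whose order equals its rank. So (3.1) implies (3.3) for a suitable $J$.

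For a number $\beta$ and a closed box $Z\subset\mathbb R^q$, let $\mathrm{Test}(\beta,Z)$ ask whether some candidate satisfies $f(x)<\beta$ and $R^Tx\in Z$. We use the following theorem of Renegar [14, Theorem 1.1]. The solvability of $s$ polynomial sign conditions of degree at most $d\ge2$ in $k$ real variables can be decided with $(sd)^{O(k)}$ arithmetic operations and comparisons. For integer coefficients, the bit cost is $(sd)^{O(k)}$ times a fixed polynomial in their length.

Fix $\bar\mu$ and $J$. Apply Cramer's rule in (3.3) and clear denominators with $(\det H_{\bar J\bar J})^2$. The test becomes a system of $m+2q+2$ sign conditions of degree $O(pL)$ in at most $3m+2$ variables. Its coefficients are obtained by interpolation from those of (3.2) and of $R^TX(\theta)$, in $(pL)^{O(m)}$ operations. There are at most $L^m(p+1)^m$ pairs $(\bar\mu,J)$. One test therefore costs $(pL)^{O(m)}$ operations and handles no vector of length $n$.

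**Algorithm 3.2.**

1. For every $\bar\mu\in\Gamma$, solve the subproblems (LR) in (2.4). Form the coefficients of (3.2) and of $R^TX(\theta)$.
2. Set $Z=[-1,1]^q$. By bisection on $[-3,3]$, find $\beta$ such that $\mathrm{Test}(\beta,Z)$ succeeds and $\mathrm{Test}(\beta-\delta,Z)$ fails. Then repeatedly halve a longest side of $Z$, keeping a half on which the test succeeds for this $\beta$. Stop when all sides are at most $\delta/q$, and let $z$ be the center of $Z$.
3. Return a point $\hat x\in\Omega$ that solves, within additive error $\delta$,

$$\text{(CP)}\quad\min_{x\in\Omega}\ f(x)+\|R^Tx-z\|^2.$$

Problem (CP) is convex, since its quadratic part is $x^TBx$.

**Proposition 3.3.** *Under (2.1) and (2.3), with $0<r^2\le1/2$, Algorithm 3.2 returns $\hat x\in\Omega$ with $f(\hat x)\le f_{\min}+10\delta$.*

*Proof.* Every candidate lies in $\Omega$, so it has $|f(x)|\le2$ and $R^Tx\in[-1,1]^q$. The initial test thus fails at $-3$, and it succeeds at $3$ by (3.4). Failure at $\beta-\delta$ and (3.4) give $\beta\le f_{\min}+8\delta$. At the end of Step 2, some candidate $x$ has $f(x)<\beta$ and $\|R^Tx-z\|^2\le\delta$. The optimal value of (CP) is then at most $f_{\min}+9\delta$. The objective of (CP) is at least $f$, and the claim follows. ∎

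Now return to the Dikin normalization, where $r^2=1/(m^2+m)$ and $f_{\max}-f_{\min}\ge r^2$. Take $\delta=\varepsilon r^2/10$. Then $\hat x$ is $\varepsilon$-approximate, and $5/\delta_0\le50(m+1)^5/\varepsilon$.

There are $L^m$ grid points. Each has $\binom{L+m-1}{m}\le L^m$ matrices $X_\alpha$ with $p$ columns, and one factorization of $\bar M$ serves all of them. The rest of Step 1 takes $(pL)^{O(m)}n^2$ operations. Step 2 makes $O(q(L+\log q))$ tests. This proves the main result.

**Theorem 3.4.** *Let $\Omega$ be bounded and strictly feasible, let $\varepsilon\in(0,1)$, and put $L=\lceil\log_2(50(m+1)^5/\varepsilon)\rceil$. After the normalization of Section 2, Algorithm 3.2 finds an $\varepsilon$-approximate solution of* (QCQP) *by solving at most*

$$(q+m+1)\,L^m\binom{L+m-1}{m}\le(q+m+1)L^{2m}$$

*unconstrained convex subproblems* (LR) *and one convex subproblem* (CP). *Step 1 takes $O(L^mn^3)+(q+m+L)^{O(m)}n^2$ arithmetic operations. Step 2 takes $(q+m+L)^{O(m)}$, independently of $n$.*

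**Remark 3.5.** The gain does not come from hiding work in Step 2. Even if each arithmetic operation of that step is charged as a full subproblem, the count is $(q+m+\log(1/\varepsilon))^{O(m)}$. For fixed $m$, this is polynomial in both $q$ and $\log(1/\varepsilon)$, whereas (1.1) is exponential in each.

**Remark 3.6.** For $m=2$, $q=20$ and $\varepsilon=10^{-6}$, the bound (1.1) exceeds $10^{80}$. Theorem 3.4 gives $L=34$ and fewer than $1.6\times10^7$ subproblems. We make no claim that Step 2 is practical as described.

The method also works with finite precision. In the Turing model, an input consists of rational data, a rational $\varepsilon$, a rational ball inside $\Omega$, and a rational ball containing $\Omega$. Let $\ell$ be its total binary length.

**Corollary 3.7.** *For such inputs, an $\varepsilon$-approximate solution can be found in time $(q+m+\log(1/\varepsilon))^{O(m)}\ell^{O(1)}$, where the exponent of $\ell$ is an absolute constant.*

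*Proof.* The ellipsoid method finds in polynomial time concentric, homothetic rational ellipsoids inside and around $\Omega$, with ratio $(n+1)\sqrt n$ [9, Theorem 4.6.1]. Take an $LDL^T$ factorization and round the square roots of the pivots within a factor of two. This gives a rational change of variables achieving (2.1) with $r=1/(2n(n+1))$.

Divide $f$ by $2n$ times the largest absolute entry of $G$ and $g$. Then $\|G\|,\|g\|\le1/2$, and $f_{\max}-f_{\min}\ge r^2/(2n)$ by (2.2). Put $\delta=\varepsilon r^2/(22n)$.

By [6, Theorem 3], one can compute in polynomial time a rational orthogonal $U$ and a diagonal $D$, with the inertia of $G$, such that $\|U^TGU-D\|\le\delta/2$. Form $R$ from the $q$ columns of $U$ with $D_{jj}<0$, each multiplied by a rational number whose square is within $\delta/2$ of $-D_{jj}$. Then (2.3) holds with $G+\delta I$ in place of $G$. Proposition 3.3, applied to $f+\delta\|x\|^2$, gives error at most $11\delta\le\varepsilon(f_{\max}-f_{\min})$.

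Here $L=O(\log(2mn/\varepsilon))$, and $(\log 2n)^{O(m)}\le(2m)^{O(m)}n$. The recursion (2.4) has depth $L$ and uses fixed rational matrices, so its entries have length polynomial in $\ell$. Step 2 is covered by the bit version of Renegar's theorem. Step 3 is solved in polynomial time by the ellipsoid method, with exact feasibility because an inner ball is known [9]. ∎

## 4. A subset-sum based lower bound

We now show that the exponent must grow with $m$ even when $q=1$. ETH asserts that, for some $c>0$, 3-SAT on $\nu$ variables cannot be solved in time $O(2^{c\nu})$. Consider the following problem.

> ($k$-SUM) Given integers $b$ and $c_{i,l}$ ($1\le i\le k$, $1\le l\le N$) of absolute value at most $2^N$, decide whether $\sum_ic_{i,l_i}=b$ for some $l_1,\dots,l_k$.

Under ETH, there is $c_0>0$ such that for every sufficiently large fixed $k$, this problem has no $O(N^{c_0k})$ algorithm; compare [13]. Indeed, by sparsification [10] and the standard reduction from 3-SAT, Subset Sum with $\nu$ numbers of $O(\nu)$ bits has no $O(2^{c_0\nu})$ algorithm for some $c_0>0$. One splits the numbers into $k$ groups and lists the $N=2^{\lceil\nu/k\rceil}$ subset sums of each group.

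Fix $k$, and let $N$ be sufficiently large in terms of $k$. As in linear multiplicative programming [11], the nonconvexity will come from a product of two variables. We build a block with four constraints whose near-minimizers follow a curve, and then chain $k$ such blocks.

**One block.** Let $\rho=1+N^{-2}$ and $\gamma=2^{-N^2}$. For $w=(w_j)_{|j|\le N^4}$, define

$$S(w)=\sigma\sum_j\rho^jw_j^2,\qquad T(w)=\sigma\sum_j\rho^{-j}(1-w_j)^2,\qquad \Psi(\lambda)=\sigma\sum_j\frac1{\lambda\rho^j+\lambda^{-1}\rho^{-j}},$$

where the rational number $\sigma$ is chosen so that $\Psi(1)=2$. With $\tau=\ln\rho$, Poisson summation gives

$$\sum_{j\in\mathbb Z}\tfrac12\operatorname{sech}(x+j\tau)=\frac{\pi}{2\tau}\sum_{l\in\mathbb Z}\operatorname{sech}(\pi^2l/\tau)\,e^{2\pi\mathrm ilx/\tau}.$$

For $x=\ln\lambda\in[0,\ln2]$, the terms with $|j|>N^4$ and those with $l\ne0$ contribute $O(N^2e^{-N^2})$, as do their derivatives in $x$. Hence $\sigma\sim4\tau/\pi$, so $\sigma\ge N^{-2}$, and

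$$|\Psi(\lambda)-2|\le\gamma,\qquad|\lambda\Psi'(\lambda)|\le\gamma\qquad(1\le\lambda\le2).$$

Put $\omega_j(\lambda)=1/(1+\lambda^2\rho^{2j})$. Completing squares yields

$$\lambda S(w)+\lambda^{-1}T(w)=\Psi(\lambda)+\sigma\sum_j(\lambda\rho^j+\lambda^{-1}\rho^{-j})(w_j-\omega_j(\lambda))^2. \tag{4.1}$$

At $w=\omega(\lambda)$, this identity and its derivative in $\lambda$ give $\lambda S+T/\lambda=\Psi$ and $\lambda S-T/\lambda=\lambda\Psi'$. Thus

$$|\lambda S(\omega(\lambda))-1|\le\gamma,\qquad|T(\omega(\lambda))/\lambda-1|\le\gamma\qquad(1\le\lambda\le2). \tag{4.2}$$

The feasible set and cost of a block are

$$\Omega_0=\{(w,s,t):\ S(w)\le s,\ T(w)\le t,\ s\le2,\ (t-1)(t-2)\le0\},$$

$$\Phi(w,s,t)=(t-1)s+S(w)-1.$$

On $\Omega_0$ we have $\Phi\ge tS(w)-1\ge tS(w)+T(w)/t-2$. So (4.1) with $\lambda=t$ gives

$$\Phi(w,s,t)\ge-\gamma+2\sigma\|w-\omega(t)\|^2. \tag{4.3}$$

Conversely, for $\lambda\in[5/4,7/4]$, (4.2) shows that

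$$P(\lambda):=\big(\omega(\lambda),S(\omega(\lambda)),T(\omega(\lambda))\big)\in\Omega_0,\qquad\Phi(P(\lambda))\le3\gamma. \tag{4.4}$$

**Encoding the integers.** Let $\xi_l=2+l/N$ for $l=1,\dots,N$, and let $D(\xi)=\prod_{j=0}^N(1+\xi\rho^{2j})$. For any polynomial $V$ of degree at most $N$, partial fractions give

$$\frac{V(\lambda^2)}{D(\lambda^2)}=\sum_{j=0}^Nv_j\,\omega_j(\lambda),\qquad v_j=\frac{V(-\rho^{-2j})}{\prod_{j'\ne j}(1-\rho^{2(j'-j)})},$$

where $j'$ runs over $0,\dots,N$. Each factor in the last denominator has absolute value at least $N^{-2}$.

Apply this to $V_0(\xi)=\prod_l(\xi-\xi_l)$ and, for $1\le i\le k$, to the Lagrange interpolant $V_i$ with $V_i(\xi_l)=c_{i,l}D(\xi_l)$. We obtain rational linear forms $\phi_0,\dots,\phi_k$ in $w_0,\dots,w_N$ such that $\phi_i(\omega(\lambda))=V_i(\lambda^2)/D(\lambda^2)$.

All the $V_i$ are bounded by $N^{O(N)}$ on $[-1,0]$. So there is $K=N^{c_2N}$, with $c_2$ an absolute positive integer, that bounds the sum of the absolute coefficients of each $\phi_i$. Increasing $c_2$ if necessary, we also have, for $1\le\lambda\le2$,

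$$|\phi_0(\omega(\lambda))|\ge K^{-1}\min_l|\lambda^2-\xi_l|,\qquad|\phi_i(\omega(\lambda))-c_{i,l}|\le K|\lambda^2-\xi_l|\quad(i\ge1). \tag{4.5}$$

The first bound holds because $D\le6^{N+1}$ on $[1,4]$, and every node except a nearest one is at distance at least $1/(2N)$. The second holds because each $\omega_j$ is $1$-Lipschitz in $\lambda^2\ge1$.

**The instance.** Put $\chi=K^3\phi_0$ and $\eta=K^{-10}$. Take $\Omega=\Omega_0^k$, with blocks $(w^i,s_i,t_i)$, so that $m=4k$. Write $y_i=t_i-s_i\in[-2,2]$ and $y_{k+1}=0$. The objective, whose constant term is immaterial, is

$$f=\sum_{i=1}^k\eta^i\Big[\Phi(w^i,s_i,t_i)+\big(y_{i+1}-\chi(w^i)\big)^2\Big]+\eta^{k+1}\Big(\sum_{i=1}^k\phi_i(w^i)-b\Big)^2.$$

We check that $q=1$. Since $s_it_i=\frac14(s_i+t_i)^2-\frac14y_i^2$, the only concave terms are $-\eta^iy_i^2/4$. Moreover, $\chi(w)^2\le K^8N^2S(w)\le K^9S(w)$. Hence

$$\tfrac\eta4y_{i+1}^2\le\big(y_{i+1}-\chi(w^i)\big)^2+S(w^i).$$

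Each block therefore absorbs the concave term of the next one, and $f+\eta y_1^2/4$ is convex. In the variables $(s_1,t_1)$ alone, the quadratic part of $f$ is the indefinite form $\eta s_1t_1$. Thus $q=1$.

On $\Omega_0$ we have $|\Phi|\le3$, $\chi^2\le2K^9$, and $w_j^2\le2N^2$ for $0\le j\le N$. It follows that $|f|\le1$ on $\Omega$.

The set $\Omega$ contains the ball of radius $2^{-N^3}$ centered at the point whose blocks are $(\omega(1),\frac32,\frac32)$. It lies in the ball of radius $2^{N^3}$ about the origin. With $\varepsilon=\eta^{k+1}/32$, the input has length $\ell\le N^{c_1}$ for an absolute constant $c_1$, and it can be built in time $N^{O(1)}$.

**Theorem 4.1.** *Assume ETH. There is $c>0$ such that, for every sufficiently large fixed $m$, no deterministic algorithm finds an $\varepsilon$-approximate solution in time $O(\ell^{cm})$ for all inputs of Corollary 3.7 with $m$ constraints and $q=1$.*

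*Proof.* Suppose first that $\sum_ic_{i,l_i}=b$. We choose the blocks in the order $i=k,\dots,1$. As $\lambda^2$ crosses $[\xi_{l_i}-2K^{-2},\xi_{l_i}+2K^{-2}]$, the function $\chi(\omega(\lambda))$ changes sign. By (4.5), its absolute value is at least $2$ at both ends. It therefore equals $y_{i+1}$ at some $\lambda_i$ in this range, and $\lambda_i\in[5/4,7/4]$. Let block $i$ be $P(\lambda_i)$. By (4.4) and (4.5),

$$f_{\min}\le3k\gamma+\eta^{k+1}(2k/K)^2\le\eta^{k+1}/16.$$

Here we used $\gamma=2^{-N^2}$ and $\eta^{k+1}=2^{-O(kN\log N)}$. Since $f_{\max}-f_{\min}\le2$, every $\varepsilon$-approximate solution has $f\le\eta^{k+1}/8$.

Conversely, suppose a point of $\Omega$ has $f\le\eta^{k+1}/8$. By (4.3) and $k\gamma\le\eta^{k+1}/8$,

$$\sum_{i=1}^k\eta^i\Big[2\sigma\|w^i-\omega(t_i)\|^2+\big(y_{i+1}-\chi(w^i)\big)^2\Big]+\eta^{k+1}\Big(\sum_i\phi_i(w^i)-b\Big)^2\le\frac{\eta^{k+1}}4.$$

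All terms are nonnegative, so

$$\|w^i-\omega(t_i)\|\le NK^{-5},\qquad|\chi(w^i)|\le\tfrac52,\qquad\Big|\sum_i\phi_i(w^i)-b\Big|\le\tfrac12.$$

Consequently $|\chi(\omega(t_i))|\le\frac52+N/K\le3$. By (4.5), $|t_i^2-\xi_{l_i}|\le3K^{-2}$ for some $l_i$. Then

$$|\phi_i(w^i)-c_{i,l_i}|\le NK^{-4}+3/K\le4/K.$$

The integer $\sum_ic_{i,l_i}-b$ thus has absolute value at most $\frac12+4k/K<1$, so it is zero.

An $\varepsilon$-approximate solution therefore decides $k$-SUM. Given $m$, take $k=\lfloor m/4\rfloor$ and repeat constraints if necessary. An $O(\ell^{cm})$ algorithm would solve $k$-SUM in time $O(N^{7cc_1k})+N^{O(1)}$. For $c=c_0/(7c_1)$ and large $k$, this contradicts ETH. ∎

**Remark 4.2.** Since $\log_2(1/\varepsilon)\le\ell$, the exponent $O(m)$ in Corollary 3.7 cannot be replaced by $o(m)$, or by a function of $q$ alone, unless ETH fails. Theorem 4.1 concerns total time. It does not show that the particular exponent $2m$ in (1.2) is optimal.

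## 5. Conclusion

For a fixed number $m$ of convex quadratic constraints, (QCQP) can be approximated with $O(q\log^{2m}(2/\varepsilon))$ convex subproblems and one algebraic step. The cost of that step is polynomial in $q$ and $\log(1/\varepsilon)$ and independent of the dimension. Under ETH, the exponent in the total running time has the right order in $m$, already for one negative eigenvalue. Two questions remain open: the best exponent in the number of subproblems, and whether a practical numerical procedure can replace the algebraic step.
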